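\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\begin{document}

\title{When Does Self-Disclosure Beat an Accurate Detector?\\
Misses, False Alarms, and the Labeling of AI-Generated Content}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform can label AI-generated content from a detector's reading alone, or it can also ask creators how much AI they used. This paper determines what asking is worth when the platform can commit to any rule for reports, labels and bounded penalties. AI use is an exogenous share, viewers are Bayesian, revenue is linear in their beliefs, and the platform minimizes the mean squared error of those beliefs plus a cost of penalties. Suppose the detector's error is additive and satisfies a regularity condition. As the error shrinks, the ratio of the optimal loss with self-disclosure to the loss without it converges to a constant that depends only on the shape of the error. We give a formula for this constant and attain it without penalties. It equals one, so that self-disclosure is worthless to leading order, if and only if the error is infinitely divisible with no downward jumps. Such an error consists of Gaussian noise and independent false alarms. Of two detectors with mirror-image errors, self-disclosure can remove almost all of the loss for one and a vanishing share for the other. We also give an exact criterion for a penalty-free gain at any level of accuracy, for detectors whose calibrated scores fill an interval.
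\end{abstract}

\section{Introduction}

Content platforms have two sources of information about the use of generative AI. They can run a detector, and they can ask the creator. Large platforms now draw on both \citep{gao,rijsbosch}. Neither source is reliable. Detectors miss paraphrased machine output \citep{krishna} and raise false alarms on human writing \citep{liang}. Creators know what they did, but they gain from understating it whenever audiences discount AI.

\citet{wu} made the choice between these sources an economic question. They compare detection alone with a disclosure mandate backed by a penalty. The mandate is profitable only for intermediate levels of AI quality and cost, and its gain in transparency comes with a loss of creator surplus. Their comparison covers two particular policies. It also assumes that the detector errs symmetrically, that wrongly flagged creators are cleared at no cost, and that viewers draw no inference from the absence of a label. Three questions remain.

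\medskip
1. \textit{How much can the best self-disclosure policy add to the best use of the detector alone, once viewers understand the policy?}

2. \textit{For which detectors does it add nothing?}

3. \textit{Must creators pay for the added transparency?}
\medskip

We study these questions in a model in which each creator privately knows the share of AI in her work. The distribution of shares is given. The platform commits to an arbitrary rule that turns the creator's message and the detector's reading into a label and a bounded penalty. Viewers update by Bayes' rule, and revenue falls linearly in the share they infer. The platform's loss is the mean squared error of viewers' beliefs plus a fixed positive multiple of expected penalties. The main results concern a detector that reads the true share plus an error $\sigma\eps$, in the limit of small $\sigma$. They need a regularity condition, which holds, for example, whenever $\eps$ has an independent Gaussian component.

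There are three main findings. First, we solve the design problem to leading order (Proposition~\ref{p:value}). Detection alone has loss $\sigma^2+o(\sigma^2)$. The optimum over all mechanisms and equilibria is $V\sigma^2+o(\sigma^2)$, where $V\in(0,1]$ measures how much understatement can be hidden in the detector's error. The optimum is approached with confidential reports and no penalties, so aggregate creator surplus and platform profit are the same as under detection alone.

Second, we identify the detectors for which $V=1$ (Proposition~\ref{p:iff}). They are exactly those whose error is infinitely divisible with no downward jumps. Such a detector overstates AI use in independent bursts, and a creator can pass off an understatement as one more burst. For every other regular error law, self-disclosure removes a fixed fraction of the loss. Among symmetric regular errors, only the Gaussian has $V=1$.

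Third, the gain can be very large, and accuracy does not predict it (Proposition~\ref{p:cr}). The constant $V$ is at least the Cram\'er--Rao bound, and we characterize when it equals that bound. There are pairs of detectors whose absolute errors have the same distribution, with $V=1$ for one and $V$ arbitrarily close to zero for the other. The direction of the detector's mistakes, which \citet{wu} set aside for simplicity, can therefore decide the comparison between the regimes.

A final result drops both additivity and small errors (Proposition~\ref{p:exact}). If the detector's calibrated score has an interval as its support, with no atoms at the ends, a penalty-free gain exists if and only if a garbling condition on the detector's posteriors fails.

Section~2 discusses related work, Section~3 sets out the model, Section~4 states the results, and Section~5 concludes. Proofs are in the Appendix.

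\section{Literature review}

\subsection{Detection and Disclosure of AI-Generated Content}

We take the comparison of regimes, the credibility discount and revenue sharing from \citet{wu}. Their creators choose whether to adopt AI, and their platform maximizes commission revenue. We hold AI use fixed, count the accuracy of viewers' beliefs in the objective, and optimize over all policies. Our results therefore concern the informational value of disclosure and do not contradict theirs. \citet{jagadeesan} study how a detector changes the amount of AI that people use and the way they edit its output, a margin that is absent here.

\subsection{Self-Reporting under Imperfect Verification}

In \citet{kaplow}, self-reporting saves enforcement costs and reduces risk. \citet{cremer} show that a correlated signal can make reports truthful at no cost when transfers are unrestricted. Without such transfers, the use of a principal's own evidence has been studied for allocation decisions \citep{kk}, criminal procedure \citep{siegel} and multidimensional claims \citep{carroll}.

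The closest work we know is \citet{silva}. He asks when a decision maker with a noisy signal gains from hearing an interested agent. For a choice between two alternatives, the answer turns on a weak affiliation condition. With graded labels, affiliation does not settle the matter, since both detectors in Proposition~\ref{p:cr} satisfy it. \citet{meir} study graded self-reports with the aim of limiting bias and audits. They find the optimal trade-off under perfect verification. Under noisy verification they use scoring rules to construct truthful mechanisms, without a claim of optimality. The quadratic rule behind Corollary~\ref{c:shape}(iii) uses the same scoring-rule idea.

Our platform cannot dictate viewers' responses, so it is a mediator in the sense of \citet{salamanca} and \citet{corrao}, with a signal of its own. Testing an incentive scheme against statistically disguised deviations is a familiar method; see \citet{rahman}.

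\subsection{Statistical Bounds and Infinite Divisibility}

The formula for $V$ is a one-sided version of the variance bounds of \citet{barankin} and \citet{kiefer}. Unbiasedness imposes equalities where truthful reporting imposes inequalities. One direction of Proposition~\ref{p:iff} uses the known Stein identity for infinitely divisible laws \citep{arras}. The other adapts the idea that a maximum principle identifies the generator of a L\'evy process \citep{courrege}. The proof of Proposition~\ref{p:exact} uses the separation argument behind the theorem of \citet{blackwell}. To our knowledge, the solution of the labeling problem and its link to infinite divisibility are new.

\section{Model Setup}

\subsection{Creators, Viewers, and Revenue Sharing}

A creator privately knows the share $\theta\in[0,1]$ of her content that is due to AI. Following \citet{wu}, human content is worth $1$ to viewers and AI content is worth $fv$, where $v$ is its quality and $f$ is a credibility discount. We treat $f$ and $v$ as known and assume $b=1-fv>0$. Content with share $\theta$ is worth $1-b\theta$.

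A viewer sees a label and forms the belief $Y=\E[\theta\mid\text{label}]$. He chooses engagement $e$ to maximize the expectation of $(1-b\theta)e-e^2/2$, so $e=1-bY$. Engagement is revenue. A penalty $p\in[0,\bar p]$, such as downranking, destroys $bp$ units of revenue. The platform keeps a fraction $r\in(0,1)$ of the rest. The creator receives $(1-r)\bigl(1-b(Y+p)\bigr)$ and so minimizes the expectation of $Y+p$. Table~\ref{t:notation} lists the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{t:notation}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\theta$, $m$ & True and reported share of AI\\
$X$, $S=s(X)$ & Detector's reading and calibrated score $\E[\theta\mid X]$\\
$Y$ & Viewers' belief about $\theta$\\
$p$, $\bar p$, $\lambda$ & Penalty, its cap, and its weight in the loss\\
$\sigma$, $\eps$, $\phi$ & Scale of the error, standardized error, and its density\\
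$L_N$, $L_D$ & Optimal loss without and with self-disclosure\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Detection Technology}

The platform observes a reading $X$ in a Polish space, drawn from a known distribution that depends on $\theta$. The creator does not see $X$ before she reports, and no appeal reveals $\theta$. Except in Section~\ref{s:general}, we use the following specification.

\begin{assumption}\label{a:add}
(a) The share $\theta$ has a Lipschitz, strictly positive density $\pi$ on $[0,1]$.

(b) $X=\theta+\sigma\eps$, where $\eps$ is independent of $\theta$ and has mean zero, variance one and a strictly positive density $\phi$.

(c) The likelihood ratios $\ell_u(x)=\phi(x-u)/\phi(x)$ lie in $L^2(\phi)$, and $u\mapsto\ell_u$ is twice continuously differentiable as a map from $\R$ to $L^2(\phi)$.
\end{assumption}

A positive error overstates AI use, and a negative error misses some of it. The zero mean is a normalization, because a known bias can be subtracted.

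Part (c) holds for logistic errors and for Student errors with finite variance. It also holds whenever $\eps$ is the sum of a variable $W\sim N(0,\tau^2)$, $\tau>0$, and any independent variable with finite variance. In that case $\ell_u(\eps)=\E[\exp(uW/\tau^2-u^2/(2\tau^2))\mid\eps]$, which is a projection of a smooth curve in $L^2$. We write
\[
\zeta=\partial_u\ell_u\big|_{u=0}=-\phi'/\phi,\qquad \mathcal I=\E\,\zeta(\eps)^2,
\]
so that $\mathcal I$ is the Fisher information of the error.

\subsection{Disclosure Policies and the Platform's Objective}

A \emph{mechanism} consists of a message space, a label space, and a measurable, possibly random rule that maps the message and $X$ to a label and a penalty. Viewers see only the label. The label may reproduce the message and the reading, so public self-labeling with a detector as a backstop is one such mechanism.

An \emph{equilibrium} consists of a possibly mixed reporting strategy and a belief in $[0,1]$ for each label. Every type minimizes her expectation of $Y+p$, and beliefs satisfy Bayes' rule almost surely.

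In any equilibrium $\E Y=\E\theta$. Expected revenue is thus $1-b\,\E\theta-b\,\E p$, and viewer surplus is a constant minus $\frac{b^2}{2}\E(Y-\theta)^2$. Maximizing a positively weighted sum of platform profit, creator surplus and viewer surplus is therefore the same as minimizing
\begin{equation}\label{e:loss}
L=\E(Y-\theta)^2+\lambda\,\E p
\end{equation}
for some $\lambda>0$. Throughout, $\lambda>0$ and $\bar p<\infty$ are fixed and do not vary with $\sigma$.

Under the \emph{non-disclosure regime} the rule ignores the message. Under the \emph{self-disclosure regime} it is unrestricted. Let $L_N$ and $L_D$ be the infima of \eqref{e:loss} over mechanisms and equilibria in the two regimes. Clearly $L_D\le L_N$.

\subsection{Timeline}

\noindent
1. \textbf{Policy.} The platform commits to a mechanism.\\
2. \textbf{Report.} The creator, knowing $\theta$, sends a message.\\
3. \textbf{Detection.} The platform observes $X$ and issues the label and the penalty.\\
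4. \textbf{Engagement.} Viewers see the label and respond.

\section{Equilibrium Analysis}

\subsection{Benchmark: Non-Disclosure Regime}

\begin{proposition}\label{p:bench}
For any detector, publishing $S$ without penalties is optimal under non-disclosure, so $L_N=\E(S-\theta)^2$. Under Assumption~\ref{a:add}, $L_N\le\sigma^2$ and $L_N/\sigma^2\to1$ as $\sigma\to0$.
\end{proposition}

To leading order, a platform that relies on detection cares only about the variance of the error.

\subsection{Self-Disclosure Regime}

Suppose a creator understates her share by a random amount $U$. The gap between the reading and her report is then $\eps+U$ in place of $\eps$, all in units of $\sigma$. A measure of how visible this is to the platform is
\[
\chi^2(U)=\int\frac{\bigl(\E\,\phi(x-U)-\phi(x)\bigr)^2}{\phi(x)}\,dx .
\]
Define
\begin{equation}\label{e:V}
V=\sup_U\frac{(\E U)^2}{\chi^2(U)},
\end{equation}
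where $U$ ranges over random variables with finitely many real values and $\E U>0$.

\begin{proposition}[Optimal self-disclosure]\label{p:value}
Under Assumption~\ref{a:add},
\[
\lim_{\sigma\to0}\frac{L_D}{L_N}=V\in(0,1],
\]
and
\begin{equation}\label{e:primal}
V=\min_{h\in L^2(\phi)}\Bigl\{\E\,h(\eps)^2:\ \E\,h(\eps+u)-\E\,h(\eps)\ge u\ \text{ for all }u\in\R\Bigr\}.
\end{equation}
The limit is attained by equilibria of mechanisms without penalties, in which a fraction of creators tending to one strictly prefer to report $\theta$ truthfully. In these equilibria, platform profit and aggregate creator surplus equal their values at the non-disclosure optimum.
\end{proposition}

The mechanism is built around a simple rule. The creator confidentially reports $m$, and the platform publishes
\begin{equation}\label{e:rule}
m+\sigma h\Bigl(\frac{X-m}{\sigma}\Bigr).
\end{equation}
Understating by $\sigma u$ lowers the first term by $\sigma u$. The constraint in \eqref{e:primal} says that the second term then rises by at least as much on average. The choice $h(x)=x$ publishes the reading and ignores the report. A better $h$ reacts weakly to gaps that honest creators often produce and strongly to gaps that point to a lie.

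Bayesian viewers would not take \eqref{e:rule} exactly at face value, and their corrections would disturb the incentives. The platform prevents this by setting aside a small random sample of content, labeling it without regard to reports, and choosing those labels to cancel the bias in the rest. Every label is then exactly the conditional mean of the true share.

Penalties do not affect the limit. A penalty that deters lies of size $\sigma$ also falls on honest creators. Its expected cost is then of larger order than $\sigma^2$, which is the entire loss under detection alone.

\subsection{Platform's Optimal Regime Choice}

\begin{definition}\label{d:fa}
The error is of \emph{false-alarm type} if it is infinitely divisible with no downward jumps. That is,
\begin{equation}\label{e:LK}
\E\,e^{i\xi\eps}=\exp\Bigl(-\frac{\tau^2\xi^2}{2}+\int_0^\infty\bigl(e^{i\xi u}-1-i\xi u\bigr)\,\nu(du)\Bigr)
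\end{equation}
for some $\tau\ge0$ and some measure $\nu$ on $(0,\infty)$ with $\int\min(u,u^2)\,\nu(du)<\infty$.
\end{definition}

Such an error is Gaussian noise plus a centered sum of false alarms, where alarms of size $u$ arrive at the Poisson rate $\nu(du)$. One can think of human passages that are wrongly flagged, each independently of the others.

\begin{proposition}[When self-disclosure adds nothing]\label{p:iff}
Under Assumption~\ref{a:add}, $\lim_{\sigma\to0}L_D/L_N=1$ if and only if the error is of false-alarm type.
\end{proposition}

To see one direction, start from the rule $h(x)=x$ and subtract a small multiple of a discount $g(x)$. The first-order gain in accuracy is proportional to $\E[\eps g(\eps)]$. A creator who understates by $u$ expects the discount $G(u)=\E\,g(\eps+u)$. For an error of false-alarm type and bounded $g$,
\begin{equation}\label{e:stein}
\E[\eps g(\eps)]=\tau^2G'(0)+\int_0^\infty\bigl(G(u)-G(0)\bigr)\,u\,\nu(du).
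\end{equation}
The platform's gain is a positive combination of the creator's gains from understating. Any discount that improves accuracy therefore makes some lie profitable. The harder direction shows that no other error law blocks every discount.

\begin{corollary}\label{c:shape}
Under Assumption~\ref{a:add}:
\begin{enumerate}
\item[(i)] If $\eps$ is symmetric, then $V<1$ unless $\eps$ is Gaussian.
\item[(ii)] If $\eps$ is the centered sum of a Gaussian variable and an independent compound Poisson variable, then $V<1$ if and only if downward jumps occur with positive probability.
\item[(iii)] If $\E\eps^4<\infty$ and $\E\eps^3<0$, then $1-V\ge(\E\eps^3)^2/(\E\eps^4-1)$.
\end{enumerate}
\end{corollary}

By part (ii), any positive rate of missed passages gives self-disclosure value, however frequent the false alarms. Part (iii) bounds the gain using only the skewness and kurtosis of the error, and a quadratic $h$ delivers that bound.

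\subsection{Implications for Transparency and Detector Choice}

\begin{proposition}[Size of the gain]\label{p:cr}
Under Assumption~\ref{a:add}:
\begin{enumerate}
\item[(i)] $V\ge1/\mathcal I$, with equality if and only if $\E\,\zeta(\eps+u)\ge\mathcal Iu$ for all $u$. Equality holds whenever $\zeta$ is convex, and then $h=\zeta/\mathcal I$ solves \eqref{e:primal}.
\item[(ii)] Let $W$ be standard normal, let $T$ be an independent exponential variable with mean one, and for $\tau>0$ let
\[
\eps^{\pm}=\frac{\tau W\pm(T-1)}{\sqrt{1+\tau^2}} .
\]
For $\eps^+$, $V=1$ at every $\tau$. For $\eps^-$, $V=1/\mathcal I$, and this is $O(\tau)$ as $\tau\to0$.
\end{enumerate}
\end{proposition}

With $h=\zeta/\mathcal I$, rule \eqref{e:rule} is the one-step estimator of classical statistics \citep[Section 5.7]{vdv}. That estimator needs a good starting value, and here the creator supplies the true one out of self-interest. One reading then suffices to reach the Cram\'er--Rao bound.

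The two errors in part (ii) are mirror images, so no criterion based on the absolute error separates the detectors. Both densities are log-concave, so in both cases the reading and the share are affiliated. The detector with error $\eps^-$ sometimes misses a great deal but rarely overshoots a sharp upper edge. A reading beyond that edge is strong evidence of a lie, and the label can respond severely at little risk to honest creators. The detector with error $\eps^+$ has its sharp edge on the other side. It is good at exposing creators who overstate their AI use, which none of them wants to do.

\subsection{General Detectors}\label{s:general}

We now drop Assumption~\ref{a:add} and allow any prior and any detector. Let $\rho_x$ be the posterior law of $\theta$ given $X=x$.

\begin{definition}\label{d:G}
The \emph{garbling condition} holds if, for each $t\in(0,1)$, there is a Markov kernel $K_t$ on $[0,1]$ such that for almost every $x$,
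\begin{equation}\label{e:G}
\int\rho_x(d\theta)\,K_t(\theta,dm)=\frac{1-tm}{1-t\,s(x)}\,\rho_x(dm).
\end{equation}
\end{definition}

The right side is the posterior reweighted toward human content. The condition asks for a way of misreporting that reproduces this reweighting at all readings at once, although the creator does not know the reading.

\begin{proposition}[Exact criterion]\label{p:exact}
\leavevmode
\begin{enumerate}
\item[(i)] If the garbling condition holds, every equilibrium of every mechanism satisfies $\E(Y-\theta)^2+2\,\E p\ge L_N$. Any gain in accuracy then lowers aggregate creator surplus, and $L_D=L_N$ when $\lambda\ge2$.
\item[(ii)] Suppose the support of $S$ is an interval whose endpoints are not atoms. If the garbling condition fails, some mechanism without penalties has an equilibrium with $\E(Y-\theta)^2<L_N$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{c:general}
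\leavevmode
\begin{enumerate}
\item[(i)] The garbling condition holds if $\rho_x=\mathrm{Beta}\bigl(\kappa s(x),\kappa(1-s(x))\bigr)$ for a constant $\kappa>0$.
\item[(ii)] It fails if $S$ is not almost surely constant and the detector has a likelihood function that, for each reading, is bounded and bounded away from zero in $\theta$.
\end{enumerate}
\end{corollary}

Part (i) covers a Beta prior with a detector that checks a fixed number of independently sampled passages without error. In that case the conflict between transparency and creator surplus found by \citet{wu} holds for every mechanism. Part (ii) covers the Gaussian detector of Assumption~\ref{a:add}, whose score $s(x)$ is continuous and strictly increasing. For that detector $L_D<L_N$ at every $\sigma$, although $L_D/L_N\to1$. Proposition~\ref{p:iff} is thus a statement about the leading order and cannot be strengthened to an exact equality.

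\section{Conclusion}

For an accurate detector with regular additive error, the value of self-disclosure is set by the shape of that error. If the error consists of Gaussian noise and independent false alarms, no policy improves on publishing the detector's score to leading order. Otherwise confidential reports remove a fixed share of the loss, with no penalties and no loss to creators as a group. A platform should therefore choose its detector and its disclosure policy together. The relevant figure of merit is $V\sigma^2$, and it can rank detectors differently from the variance $\sigma^2$.

These conclusions rest on commitment, on selection of the platform's preferred equilibrium, and on a known error law that creators can neither preview nor manipulate. Individual types may gain or lose even though aggregate creator surplus is unchanged. We have also held AI use fixed. Combining the optimal labels with an adoption decision remains open.

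\section*{Appendix: Proofs}

\subsection*{Preliminaries}

Given an equilibrium, let $y(m,x)\in[0,1]$ and $p(m,x)\in[0,\bar p]$ be the expected belief and penalty when the creator uses the strategy of type $m$ and the reading is $x$. Any type can imitate any other, so
\begin{equation}\label{e:IC}
\E[(y+p)(\theta,X)\mid\theta]\le\E[(y+p)(m,X)\mid\theta]\qquad\text{for all }\theta,m\in[0,1].
\end{equation}
By Jensen's inequality, $\E(Y-\theta)^2\ge\E(y(\theta,X)-\theta)^2$.

Under Assumption~\ref{a:add}, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\phi)$, and $\iota(x)=x$. For $g\in L^2(\phi)$ write
\[
G(u)=\E\,g(\eps+u)=\ip{g}{\ell_u},
\]
and define $G_j$ from $g_j$ in the same way. By Assumption~\ref{a:add}(c), $G$ is twice continuously differentiable, $G'(0)=\ip{g}{\zeta}$, and
\begin{equation}\label{e:conv}
g_j\to g\text{ in }L^2(\phi)\quad\Longrightarrow\quad (G_j,G_j',G_j'')\to(G,G',G'')\text{ locally uniformly}.
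\end{equation}
Since $\ip{1}{\ell_u}=1$ and $\ip{\iota}{\ell_u}=u$, we have $\ip{1}{\zeta}=0$ and $\ip{\iota}{\zeta}=1$. Define the closed convex cone
\[
\mathcal C=\{g\in L^2(\phi):G(u)\le G(0)\text{ for all }u\}.
\]
A function $h$ is feasible in \eqref{e:primal} exactly when $\iota-h\in\mathcal C$. The minimum in \eqref{e:primal} is therefore attained and equals $\operatorname{dist}(\iota,\mathcal C)^2\le1$.

\begin{lemma}\label{l:dual}
Under Assumption~\ref{a:add}, $V=\operatorname{dist}(\iota,\mathcal C)^2>0$.
\end{lemma}

\begin{proof}
The constraints in \eqref{e:primal} read $\ip{h}{\ell_u-1}\ge u$. If $h$ is feasible, then $\E U\le\ip{h}{\E\ell_U-1}\le\|h\|\sqrt{\chi^2(U)}$. Hence $V\le\|h\|^2$.

Conversely, take a finite set of shifts that contains a positive one, and let $h_0$ be the function of least norm that satisfies the corresponding constraints. Then $h_0\neq0$. The Kuhn--Tucker conditions give $h_0=\sum a_u(\ell_u-1)$ with $a_u\ge0$ and $\|h_0\|^2=\sum a_uu$. Let $U$ equal $u$ with probability proportional to $a_u$. Then $\E U>0$ and $(\E U)^2/\chi^2(U)=\|h_0\|^2$, so $0<\|h_0\|^2\le V$. Every finite family of constraints can thus be met in the ball $\|h\|^2\le V$. The ball is weakly compact and the constraints are weakly closed, so all of them can be met there.
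\end{proof}

\begin{lemma}\label{l:dense}
Under Assumption~\ref{a:add}, let $\mathcal C_0$ be the set of bounded functions that equal a single constant outside a compact interval and satisfy $G(u)<G(0)$ for all $u\ne0$. Then $\mathcal C_0$ is dense in $\mathcal C$.
\end{lemma}

\begin{proof}
\emph{Step 1: strict incentives.} Let $\hat\phi(\xi)=\E e^{i\xi\eps}$ and $k(x)=\E\exp(-(x-\eps)^2/2)$. Then
\[
\ip{k}{1-\ell_u}=\frac1{\sqrt{2\pi}}\int|\hat\phi(\xi)|^2(1-\cos\xi u)\,e^{-\xi^2/2}\,d\xi .
\]
This is continuous and positive for $u\neq0$. It is asymptotic to a positive multiple of $u^2$ at zero and has a positive limit at infinity. It is therefore at least a positive multiple of $\min(u^2,1)$. Both $\mathcal C$ and $\mathcal C_0$ are invariant under adding constants. After adding a small multiple of $k$, it suffices to approximate a function $g$ with
\[
G(0)=0,\qquad G(u)\le-2c\min(u^2,1)\quad\text{for some }c>0 .
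\]

\emph{Step 2: truncation.} Let $\beta_n$ equal $n$ on $[-n,n]$ and $-2c$ elsewhere. For large $n$, the function $g_{(1)}=\min(g,\beta_n)$ is close to $g$, and $G_{(1)}\le G$. Choose $R>1$ with $\ip{\beta_n}{\ell_u}\le-c$ for $|u|\ge R$.

For large $n'\ge2c$, the function $g_{(2)}=\max(g_{(1)},-n')$ is close to $g_{(1)}$ and lies below $\beta_n$. Hence $G_{(2)}\le-c$ for $|u|\ge R$. By \eqref{e:conv}, the same bound holds for $1\le|u|\le R$ when $n'$ is large. Finally, lower $g_{(2)}$ to $-n'$ outside a large compact interval, which preserves these bounds. We obtain a sequence $g_j\to g$ of bounded functions, each constant outside a compact interval, with $G_j(u)\le-c$ for $|u|\ge1$.

\emph{Step 3: small lies.} Fix a bounded, compactly supported $k_1$ with $\ip{k_1}{\zeta}=1$, and put $\tilde g_j=g_j-G_j'(0)k_1$. Then $\tilde G_j'(0)=0$. Since $G_j'(0)\to G'(0)=0$, we also have $\tilde g_j\to g$. For large $j$ and $|u|\ge1$, $\tilde G_j(u)\le-c/2<\tilde G_j(0)$. For large $j$, \eqref{e:conv} gives $|\tilde G_j''-G''|\le2c$ on $[-1,1]$. On that interval Taylor's formula yields $\tilde G_j(u)-\tilde G_j(0)\le G(u)+cu^2\le-cu^2$. So $\tilde g_j\in\mathcal C_0$.
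\end{proof}

The next lemma holds for any detector. It turns a rule designed for viewers who take labels at face value into an equilibrium with Bayesian viewers.

\begin{lemma}\label{l:cal}
Let $z(m,x)\in[0,1]$ be measurable, and let $M(\theta)$ be a measurable minimizer of $\E[z(m,X)\mid\theta]$ over messages $m$. Put $Z=z(M(\theta),X)$ and define the signed measure
\[
\Delta(B)=\E\bigl[(\theta-Z)\one\{Z\in B\}\bigr].
\]
Suppose $\Delta$ is concentrated on a compact set $F\subset[0,1]$. Suppose also that $d,\mu>0$ and $\alpha\in(0,1)$ satisfy $\alpha\tv{\Delta}\le(1-\alpha)d\mu$ and
\[
\Prob(d\le S-y\le2d)\ge\mu,\qquad\Prob(d\le y-S\le2d)\ge\mu\qquad\text{for all }y\in F.
\]
Then some mechanism without penalties has an equilibrium in which creators rank messages by $\E[z(m,X)\mid\theta]$, report $M(\theta)$, and
\[
L\le\alpha\,\E(Z-\theta)^2+(1-\alpha)\,\E(S-\theta)^2+2d\alpha\tv{\Delta}.
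\]
\end{lemma}

\begin{proof}
Let $\Delta=\Delta^+-\Delta^-$ be the Jordan decomposition. For $y\in F$ put
\[
n_\pm(y)=\E\bigl[|S-y|\,\one\{d\le\pm(y-S)\le2d\}\bigr]\ge d\mu ,
\]
and define
\[
Q(s,dy)=\frac{\alpha}{1-\alpha}\left(\frac{\one\{d\le y-s\le2d\}}{n_+(y)}\,\Delta^+(dy)+\frac{\one\{d\le s-y\le2d\}}{n_-(y)}\,\Delta^-(dy)\right).
\]
The total mass of $Q(s,\cdot)$ is at most one. With probability $\alpha$ the platform publishes $z(m,X)$. Otherwise it ignores the message and draws a label from $Q(S,\cdot)$, publishing $S$ with the leftover probability. It does not reveal which branch it used.

Let $Y$ be the label when creators follow $M$, and consider $\E[(\theta-Y)\one\{Y\in B\}]$. The first branch contributes $\alpha\Delta(B)$. In the second branch the label depends only on $S$ and independent randomization, so $\theta$ can be replaced by $S$. That branch contributes
\[
(1-\alpha)\,\E\int_B(S-y)\,Q(S,dy)=-\alpha\Delta^+(B)+\alpha\Delta^-(B).
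\]
The sum is zero, so taking every label at face value satisfies Bayes' rule. A creator's expected label is $\alpha\E[z(m,X)\mid\theta]$ plus a term free of $m$, so $M$ is optimal. The second branch contributes to the loss
\[
(1-\alpha)\,\E(S-\theta)^2+(1-\alpha)\,\E\int(S-y)^2\,Q(S,dy).
\]
Since $(S-y)^2\le2d|S-y|$ wherever $Q$ has mass, the last term is at most $2d\alpha\tv{\Delta}$.
\end{proof}

\subsection*{Proof of Proposition~\ref{p:bench}}

If the rule ignores the message, $Y$ depends only on $X$ and independent randomization. Then $L\ge\E(S-\theta)^2$, and publishing $S$ attains this bound.

Under Assumption~\ref{a:add}, $S-\theta=\sigma(\eps-\E[\eps\mid X])$, so $L_N=\sigma^2\bigl(1-\E(\E[\eps\mid X]^2)\bigr)$. Extend $\pi$ by zero outside $[0,1]$. Then
\[
\E[\eps\mid X=x]=\frac{\E[\eps\,\pi(x-\sigma\eps)]}{\E[\pi(x-\sigma\eps)]}\longrightarrow0
\]
uniformly on compact subsets of $(0,1)$. Hence $\E[\eps\mid X]\to0$ in probability. Its square is at most $\E[\eps^2\mid X]$ and so is uniformly integrable. Thus $L_N/\sigma^2\to1$. \hfill$\blacksquare$

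\subsection*{Proof of Proposition~\ref{p:value}}

Lemma~\ref{l:dual} gives \eqref{e:primal} and $V\in(0,1]$. By Proposition~\ref{p:bench}, the limit to be shown is $L_D/\sigma^2\to V$. Fix $a\in(0,1/2)$ and let $J=[a,1-a]$.

\medskip\noindent\textbf{Lower bound.} Take a sequence $\sigma\to0$ and equilibria with $L/\sigma^2\to V_*:=\liminf L_D/\sigma^2\le1$. For $m\in[0,1]$ define
\[
h_m(x)=\frac{y(m,m+\sigma x)-m}{\sigma},\qquad q_m(x)=\frac{p(m,m+\sigma x)}{\sigma},\qquad\omega(m)=\ip{h_m+q_m}{1}.
\]
For each $\sigma$ these functions are bounded. From \eqref{e:loss} and $p^2\le\bar p\,p$,
\begin{equation}\label{e:bounds}
\int\|h_m\|^2\pi(m)\,dm\le\frac L{\sigma^2},\quad
\int\|q_m\|^2\pi(m)\,dm\le\frac{\bar pL}{\lambda\sigma^2},\quad
\int\ip{q_m}{1}\pi(m)\,dm\le\frac L{\lambda\sigma}.
\end{equation}
Since $\pi$ is bounded away from zero, $\omega$ stays bounded in $L^2[0,1]$ along the sequence.

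Fix $u\in\R$ and let $\sigma|u|<a$. For $m\in J$, type $m+\sigma u$ can imitate type $m$, and her reading is $m+\sigma(\eps+u)$. By \eqref{e:IC},
\[
\ip{h_m+q_m}{\ell_u}\ge u+\omega(m+\sigma u).
\]
Let $w=\pi\one_J/\Prob(\theta\in J)$, and let $\bar h$ and $\bar q$ be the averages of $h_m$ and $q_m$ under the density $w$. Averaging the inequality gives
\begin{equation}\label{e:avg}
\ip{\bar h+\bar q}{\ell_u-1}\ge u+\int_0^1\bigl(w(m-\sigma u)-w(m)\bigr)\,\omega(m)\,dm .
\end{equation}
The integral tends to zero, by the Cauchy--Schwarz inequality and continuity of translation in $L^2(\R)$.

By \eqref{e:bounds}, $\bar q\ge0$ is bounded in $L^2(\phi)$ and tends to zero in $L^1(\phi)$. It therefore tends to zero weakly in $L^2(\phi)$. Also $\|\bar h\|^2\le L/(\sigma^2\Prob(\theta\in J))$. Along a subsequence that does not depend on $u$, $\bar h$ converges weakly to some $h$ with $\|h\|^2\le V_*/\Prob(\theta\in J)$. Passing to the limit in \eqref{e:avg} shows that $h$ is feasible in \eqref{e:primal}. Hence $V_*\ge V\,\Prob(\theta\in J)$, and letting $a\to0$ gives $V_*\ge V$.

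\medskip\noindent\textbf{Upper bound.} Fix $\eta>0$. By Lemmas~\ref{l:dual} and~\ref{l:dense}, some $g\in\mathcal C_0$ has $\|\iota-g\|^2\le V+\eta$. Put $h=\iota-g+G(0)$. Then $\E h(\eps)=0$ and $\|h\|^2\le V+\eta$. Subtracting a constant from $g$ does not change $h$, so assume that $g$ vanishes outside $[-A,A]$. Below, $C$ denotes constants that depend only on $g$, $a$, $\pi$ and $\phi$.

\emph{Step 1: the rule.} Let the message space be $J$, let $J_\sigma=[a-A\sigma,1-a+A\sigma]$, and set
\[
z(m,x)=\begin{cases}m+\sigma h\bigl((x-m)/\sigma\bigr),&x\in J_\sigma,\\ s(x),&x\notin J_\sigma.\end{cases}
\]
For $x\in J_\sigma$ we have $|z-x|\le C\sigma$, so $z\in F:=[a/2,1-a/2]$ when $\sigma$ is small. In both cases $z(m,x)$ equals a function of $x$ alone minus $\sigma g((x-m)/\sigma)$, because this last term vanishes for $x\notin J_\sigma$. Type $\theta$ therefore maximizes $G((\theta-m)/\sigma)$. For $\theta\in J$ the unique maximizer is $M(\theta)=\theta$. For other types, let $M(\theta)$ be the smallest maximizer in $J$. Define $Z$ and $\Delta$ as in Lemma~\ref{l:cal}.

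\emph{Step 2: its error.} Let $Z_0=\theta+\sigma h(\eps)$. Then $Z=Z_0$ when both $\theta\in J$ and $X\in J_\sigma$. Let $D$ be the event that exactly one of these two conditions holds. On $D$, $\theta$ is within $\sigma(|\eps|+A)$ of an endpoint of $J$, so
\begin{equation}\label{e:D}
\Prob(D\mid\eps)\le C\sigma(1+|\eps|).
\end{equation}
We have $|Z_0-\theta|\le C\sigma(1+|\eps|)$, and the same bound holds for $|Z-\theta|$ when $X\in J_\sigma$. Because $S$ is the conditional mean of $\theta$,
\[
\E[(S-\theta)^2;X\notin J_\sigma]\le\sigma^2\,\E[\eps^2;X\notin J_\sigma]\le\sigma^2\bigl(\Prob(\theta\notin J)+\E[\eps^2;D]\bigr).
\]
Since $\Prob(D)\to0$ and $\eps^2$ is integrable, it follows that
\begin{equation}\label{e:err}
\E(Z-\theta)^2\le\sigma^2\bigl(V+\eta+\Prob(\theta\notin J)+o(1)\bigr).
\end{equation}

\emph{Step 3: its bias.} The event $X\notin J_\sigma$ contributes nothing to $\Delta$, because $Z=S$ there. So $\Delta$ is concentrated on $F$. Let $\Delta_0(B)=\E[(\theta-Z_0)\one\{Z_0\in B,\ \theta\in J\}]$. By \eqref{e:D},
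\[
\tv{\Delta-\Delta_0}\le C\sigma\,\E[1+|\eps|;D]\le C\sigma^2 .
\]
Put $\pi_J=\pi\one_J$. Since $\E h(\eps)=0$, the density of $\Delta_0$ at $y$ is
\[
-\sigma\,\E\bigl[h(\eps)\bigl(\pi_J(y-\sigma h(\eps))-\pi_J(y)\bigr)\bigr].
\]
The function $\pi_J$ has bounded variation, so $\int|\pi_J(y-t)-\pi_J(y)|\,dy\le C|t|$ for all $t$. Hence $\tv{\Delta_0}\le C\sigma^2\|h\|^2$, and $\tv{\Delta}\le C\sigma^2$.

\emph{Step 4: Bayesian viewers.} Fix $d\in(0,a/4)$. For $y\in F$, the intervals $[y-2d,y-d]$ and $[y+d,y+2d]$ lie in $[0,1]$. The score $S$ falls in such an interval whenever $\theta$ lies in its middle third and $|S-\theta|\le d/3$. This has probability at least $(d/3)\min\pi-9\sigma^2/d^2$, which exceeds $\mu:=(d/4)\min\pi$ for small $\sigma$.

Take $\alpha=1-\sigma$. By Step 3, Lemma~\ref{l:cal} applies for small $\sigma$. Together with \eqref{e:err}, it gives equilibria without penalties for which
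\[
\limsup_{\sigma\to0}L/\sigma^2\le V+\eta+\Prob(\theta\notin J)+Cd .
\]
Choosing $\eta$ and $a$ small, and then $d$ small, brings the right side arbitrarily close to $V$. A diagonal choice of these parameters attains $V$ with $a\to0$. All types in $J$ strictly prefer the truthful report. Without penalties, expected revenue is $1-b\,\E\theta$, as at the non-disclosure optimum. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{p:iff}}

Since $\mathcal C$ is a cone and $\|\iota\|=1$, Lemma~\ref{l:dual} shows that $V=1$ if and only if
\begin{equation}\label{e:polar}
\E[\eps g(\eps)]\le0\qquad\text{for all }g\in\mathcal C .
\end{equation}
We use three standard facts \citetext{\citealp[\S7]{berg}; \citealp[Theorems 8.1, 21.5, 24.11 and 25.17]{sato}}.

\begin{enumerate}
\item[(F1)] Let $\psi:\R\to\mathbb C$ be continuous, with $\psi(0)=0$ and $\psi(-\xi)=\overline{\psi(\xi)}$. Suppose $\sum_{j,k}a_j\bar a_k\psi(\xi_j-\xi_k)\ge0$ whenever $\sum_ja_j=0$. Then $e^\psi$ is the characteristic function of an infinitely divisible variable $\Lambda$. Moreover $\mathcal Ae^{i\xi x}=\psi(\xi)e^{i\xi x}$ for an operator
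\[
\mathcal Ag(x)=\gamma g'(x)+\tfrac12\varsigma^2g''(x)+\int\bigl(g(x+u)-g(x)-ug'(x)\one\{|u|\le1\}\bigr)\Pi(du)
\]
with $\int\min(1,u^2)\,\Pi(du)<\infty$. We call $\psi$ a L\'evy exponent.
\item[(F2)] For $t>0$, as an identity in $(-\infty,\infty]$,
\[
\log\E e^{-t\Lambda}=-\gamma t+\tfrac12\varsigma^2t^2+\int\bigl(e^{-tu}-1+tu\one\{|u|\le1\}\bigr)\Pi(du).
\]
\item[(F3)] The L\'evy exponents with $\Lambda\ge0$ almost surely are exactly the functions
\[
\psi(\xi)=i\tau^2\xi+\int_0^\infty(e^{i\xi u}-1)\,\Pi(du),\qquad\tau\ge0,\quad\int_0^\infty\min(1,u)\,\Pi(du)<\infty .
\]
For these, $\mathcal Ag(x)=\tau^2g'(x)+\int_0^\infty(g(x+u)-g(x))\,\Pi(du)$.
\end{enumerate}

Suppose that $\hat\phi'=i\psi\hat\phi$ for some L\'evy exponent $\psi$. Then
\begin{equation}\label{e:gen}
\E[\eps g(\eps)]=\E[\mathcal Ag(\eps)]\qquad\text{for smooth $g$ with $g,g',g''$ bounded.}
\end{equation}
For $g(x)=e^{i\xi x}$ this is the supposed equation. Fourier inversion extends it to compactly supported smooth $g$, since $\psi(\xi)=O(1+\xi^2)$. Smooth cutoffs and dominated convergence give the general case.

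\medskip\noindent\textbf{Sufficiency.} Differentiating \eqref{e:LK} gives $\hat\phi'=i\psi\hat\phi$, with $\psi$ as in (F3) and $\Pi(du)=u\,\nu(du)$. Then \eqref{e:gen} is \eqref{e:stein} for smooth $g$. Given a bounded measurable $g$, mollify it to obtain uniformly bounded smooth functions $g_j\to g$ in $L^2(\phi)$. By \eqref{e:conv}, $|G_j(u)-G_j(0)|\le C\min(1,|u|)$ uniformly in $j$, so \eqref{e:stein} passes to the limit. For $g\in\mathcal C_0$ we have $G'(0)=0$ and $G(u)\le G(0)$, so $\E[\eps g(\eps)]\le0$. Lemma~\ref{l:dense} now gives \eqref{e:polar}.

\medskip\noindent\textbf{Necessity.} Assume \eqref{e:polar}. Let $(-\xi^*,\xi^*)$ be the largest open interval around zero on which $\hat\phi$ does not vanish. On it define
\[
\psi(\xi)=-i\hat\phi'(\xi)/\hat\phi(\xi)=\E[\eps e^{i\xi\eps}]/\hat\phi(\xi).
\]
This function is continuous, with $\psi(0)=0$ and $\psi(-\xi)=\overline{\psi(\xi)}$.

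\emph{Step 1: trigonometric discounts.} Take finitely many points $\xi_j$ whose differences lie in $(-\xi^*,\xi^*)$, and complex numbers $a_j$ with sum zero. The function
\[
g(x)=-\sum_{j,k}a_j\bar a_k\,\frac{e^{i(\xi_j-\xi_k)x}}{\hat\phi(\xi_j-\xi_k)}
\]
is real and bounded. It has $G(u)=-\bigl|\sum_ja_je^{i\xi_ju}\bigr|^2\le0=G(0)$, so $g\in\mathcal C$. By \eqref{e:polar},
\begin{equation}\label{e:cpd}
\sum_{j,k}a_j\bar a_k\,\psi(\xi_j-\xi_k)\ge0 .
\end{equation}

\emph{Step 2: $\hat\phi$ has no zeros.} Let $2|\xi|<\xi^*$. Apply \eqref{e:cpd} to the points $\xi,-\xi,0$ with weights $a_1,a_2,-a_1-a_2$. The resulting form in $(a_1,a_2)$ is positive semidefinite. Both of its diagonal entries are $-2\operatorname{Re}\psi(\xi)$, and one off-diagonal entry is $\psi(2\xi)-2\psi(\xi)$. Hence $|\psi(2\xi)|\le4|\psi(\xi)|$.

If $\xi^*$ were finite, $\psi$ would be bounded on $[-\xi^*/2,\xi^*/2]$ and therefore on $(-\xi^*,\xi^*)$. Then $\hat\phi(\xi)=\exp\bigl(i\int_0^\xi\psi\bigr)$ would stay away from zero, contradicting $\hat\phi(\xi^*)=0$. So $\xi^*=\infty$. By (F1), $\psi$ is a L\'evy exponent, and \eqref{e:gen} holds.

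\emph{Step 3: $\Lambda\ge0$.} Fix $t>0$ and let $g_n(x)=1/(e^{tx}+1/n)$, which increases to $e^{-tx}$. Each $g_n$ is bounded and smooth, with
\[
|g_n'|\le tg_n,\qquad|g_n''|\le t^2g_n,\qquad0\le g_n(x+u)\le e^{t|u|}g_n(x).
\]
Use Taylor's formula for jumps with $|u|\le1$ and the bound $g_n(x+u)\ge0$ for larger jumps. This gives $\mathcal Ag_n\ge-Cg_n$, with $C$ independent of $n$. By \eqref{e:gen},
\begin{equation}\label{e:pos}
\E[(\eps+C)g_n(\eps)]=\E[(\mathcal Ag_n+Cg_n)(\eps)]\ge0 .
\end{equation}
Hence $\E[(\eps+C)^-g_n(\eps)]\le\E[(\eps+C)^+e^{-t\eps}]<\infty$. Monotone convergence gives $\E[(1+|\eps|)e^{-t\eps}]<\infty$.

By (F2), $\mathcal Ag_n(x)\to e^{-tx}\log\E e^{-t\Lambda}$ for each $x$. Here we use dominated convergence for the small jumps and monotone convergence for the large ones. Apply Fatou's lemma to the nonnegative functions $\mathcal Ag_n+Cg_n$ in \eqref{e:pos}, and cancel the finite term $C\,\E e^{-t\eps}$. The result is
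\[
\bigl(\log\E e^{-t\Lambda}\bigr)\,\E e^{-t\eps}\le\E[\eps e^{-t\eps}]=\E[\eps(e^{-t\eps}-1)]\le0 .
\]
Thus $\E e^{-t\Lambda}\le1$ for every $t>0$, which forces $\Lambda\ge0$ almost surely.

\emph{Step 4: integration.} The exponent $\psi$ now has the form in (F3). Substituting it into $\hat\phi(\xi)=\exp\bigl(i\int_0^\xi\psi\bigr)$ gives \eqref{e:LK} with $\nu(du)=\Pi(du)/u$. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{c:shape}}

The L\'evy measure of an infinitely divisible law is unique. For a symmetric law it is symmetric, so it can be concentrated on $(0,\infty)$ only if it is zero. This proves (i). In (ii) the L\'evy measure is the jump intensity, and the claim follows. For (iii), the function $h(x)=x+c(x^2-1)$ has $\E h(\eps+u)-\E h(\eps)=u+cu^2$, so it is feasible in \eqref{e:primal} for $c\ge0$. Its squared norm is $1+2c\,\E\eps^3+c^2(\E\eps^4-1)$. Take $c=-\E\eps^3/(\E\eps^4-1)$. \hfill$\blacksquare$

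\subsection*{Proof of Proposition~\ref{p:cr}}

(i) If $h$ is feasible, then $\ip{h}{\ell_u}-u$ is minimized at $u=0$, so $\ip{h}{\zeta}=1$. By the Cauchy--Schwarz inequality $\|h\|^2\ge1/\mathcal I$, with equality only for $h=\zeta/\mathcal I$. The minimum in \eqref{e:primal} is attained, so $V=1/\mathcal I$ exactly when $\zeta/\mathcal I$ is feasible. This is the stated condition. If $\zeta$ is convex, so is $u\mapsto\E\zeta(\eps+u)$. This function has value $0$ and slope $\mathcal I$ at zero, so the condition holds.

(ii) Both errors have a Gaussian component and so satisfy Assumption~\ref{a:add}(b) and (c). The exponential law is infinitely divisible with L\'evy measure $u^{-1}e^{-u}\,du$ on $(0,\infty)$. Hence $\eps^+$ is of false-alarm type.

Let $\bar\Phi$ be the standard normal survival function and $H=-\bar\Phi'/\bar\Phi$ its hazard rate. The variable $\tau W-T$ has density $e^{x+\tau^2/2}\,\bar\Phi(x/\tau+\tau)$. Minus the logarithmic derivative of this density is
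\[
\tau^{-1}H(x/\tau+\tau)-1 .
\]
The function $H$ is increasing and convex \citep{sampford}. Centering and scaling preserve convexity, so $V=1/\mathcal I$ for $\eps^-$. For $\tau\le H(0)/2$ and $x\in[0,\tau]$, the density is at least $\bar\Phi(2)$ and the displayed function is at least $H(0)/(2\tau)$. The Fisher information of $\tau W-T$ is therefore at least $\bar\Phi(2)H(0)^2/(4\tau)$. Standardizing multiplies it by $1+\tau^2$. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{p:exact}}

(i) Write $c=y+p$. Let type $\theta$ imitate a type $M$ drawn from $K_t(\theta,\cdot)$. By \eqref{e:IC} and \eqref{e:G},
\[
\E\,c(\theta,X)\le\E\,c(M,X)=\E\Bigl[\frac{1-t\theta}{1-tS}\,c(\theta,X)\Bigr].
\]
Subtract the left side, divide by $t$, and let $t\to0$. This gives $\E[(S-\theta)c(\theta,X)]\ge0$. Since $\E[(S-\theta)S]=0$ and $S-\theta\le1$,
\[
\E(Y-\theta)^2\ge L_N+2\,\E[(S-\theta)y(\theta,X)]\ge L_N-2\,\E[(S-\theta)p(\theta,X)]\ge L_N-2\,\E p .
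\]
A gain in accuracy thus requires $\E p>0$, which lowers aggregate creator surplus. If $\lambda\ge2$, the inequality gives $L\ge L_N$.

(ii) Fix a $t$ for which no kernel satisfies \eqref{e:G}. Let $\mathcal K$ be the set of joint laws of $(\theta,M)$ on $[0,1]^2$ whose first marginal is the prior, with $M$ taken to be independent of $X$ given $\theta$. This set is convex and weakly compact.

For bounded measurable $a$ and continuous $c$, the quantity $\E[a(X)c(M)]=\E\bigl[\E[a(X)\mid\theta]\,c(M)\bigr]$ is continuous on $\mathcal K$. To see this, approximate $\E[a(X)\mid\theta]$ by continuous functions in $L^1$ of the fixed marginal. The vectors $(\E[a(X)c(M)])_{a,c}$ therefore form a compact convex set in the product topology. Such a vector determines the law of $(X,M)$. By the choice of $t$, the set does not contain $\bigl(\E[\frac{1-t\theta}{1-tS}a(X)c(\theta)]\bigr)_{a,c}$. Strict separation gives a finite sum $\Gamma(m,x)=\sum_ia_i(x)c_i(m)$ with
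\[
\E\Bigl[\frac{1-t\theta}{1-tS}\,\Gamma(\theta,X)\Bigr]>\sup_{\mathcal K}\E\,\Gamma(M,X).
\]
The score $S$ lies almost surely in the interior of its support. The inequality therefore survives if we multiply $\Gamma$ by $\one\{s(x)\in F_0\}$, for a large enough compact interval $F_0$ in that interior. We do so.

Put $g(m,x)=\Gamma(m,x)/(1-ts(x))$, and let $M(\theta)$ be the smallest maximizer over $[0,1]$ of the continuous function $m\mapsto\E[g(m,X)\mid\theta]$. Then
\[
\E[(1-t\theta)g(M,X)]\ge\E[(1-t\theta)g(\theta,X)]>\E[(1-tS)g(M,X)],
\]
so $\E[(S-\theta)g(M,X)]>0$.

Let $z(m,x)=s(x)-\eta g(m,x)$. For small $\eta>0$ this rule takes values in $[0,1]$, the report $M(\theta)$ minimizes the expected label, and $\delta:=L_N-\E(Z-\theta)^2>0$. Since $Z=S$ when $S\notin F_0$, for small $\eta$ the measure $\Delta$ is concentrated on a compact interval $F$ in the interior of the support of $S$.

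Choose $d$ so small that $2d\tv{\Delta}<\delta$ and the $2d$-neighborhood of $F$ lies in the support. Every interval of length $d$ in the support contains a cell of a fixed finite grid, so its probability is at least some $\mu>0$. For small $\alpha$, Lemma~\ref{l:cal} gives an equilibrium without penalties in which $L\le L_N-\alpha(\delta-2d\tv{\Delta})<L_N$. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{c:general}}

(i) Use the log-odds $w=\log\frac{\theta}{1-\theta}$ and $w'=\log\frac{m}{1-m}$. The posterior with mean $s$ has density $\varrho_s(w)\propto e^{\kappa sw}(1+e^w)^{-\kappa}$. Let $K_t$ move down from $w$ and stop at $w'$ with hazard rate $\kappa(1/t-m)$. This rate is at least $\kappa(1/t-1)>0$, so $K_t$ is a Markov kernel. Its density at $w'<w$ is
\[
\kappa(1/t-m)\,e^{-\kappa(w-w')/t}\Bigl(\frac{1+e^w}{1+e^{w'}}\Bigr)^{\kappa}.
\]
Multiplying by $\varrho_s(w)$ and integrating over $w>w'$ gives $\varrho_s(w')(1/t-m)/(1/t-s)$. This is \eqref{e:G}.

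(ii) Suppose \eqref{e:G} holds for some $t$. Choose two readings $x_1,x_2$ at which it holds, with scores $s_1<s_2$. By the assumption on the likelihood, there is a least constant $C\in[1,\infty)$ with $\rho_{x_2}\le C\rho_{x_1}$. Apply $K_t$ to both sides and cancel the positive factor $1-tm$. This gives
\[
\rho_{x_2}\le C\,\frac{1-ts_2}{1-ts_1}\,\rho_{x_1},
\]
which contradicts the minimality of $C$. \hfill$\blacksquare$

\end{document}
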